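\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Fact}{Fact}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\df}{\mathrm{d}}

\title{Convergence of Jointly Trained Autoencoders: \\ A Short Proof via One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent fits the training data of a sufficiently wide neural network even though the loss is not convex. Nguyen, Wong and Hegde quantified this for two-layer ReLU autoencoders. Their main theorem states that joint training of the encoder and the decoder converges linearly, with probability $1-\delta$, once the width is of order $nd\lambda_n^3/(\lambda_0^4\delta^2)$. Here $n$ is the sample size, $d$ is the dimension, and $\lambda_0,\lambda_n$ are spectral parameters of the data.

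We give a short, self-contained proof of this theorem, for both gradient flow and gradient descent, with the same convergence rates. A single scalar exponential moment controls every change of activation pattern near the initialization, and no matrix concentration inequality is used. The proof replaces $\delta^{-2}$ by $\delta^{-1}$ and permits larger steps. With one more lemma, it shows that the same order of width suffices when only the encoder is trained.
\end{abstract}

\section{Introduction}

Neural networks with many more parameters than samples are routinely trained to zero error by gradient descent. The standard explanation is that a wide network stays close to its linearization, whose dynamics are governed by the \emph{neural tangent kernel} (NTK) \citep{jacot}. For ReLU networks, this was turned into finite-width guarantees by Du et al.~\citep{du}, Allen-Zhu et al.~\citep{als}, and Oymak and Soltanolkotabi~\citep{os-moderate}, among others. Much of the effort in these proofs goes into \emph{flips}, the neurons that switch on or off during training.

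Nguyen, Wong and Hegde~\citep{nwh} brought this analysis to autoencoders, where the output has the same dimension $d$ as the input. Their main theorem concerns joint training of both layers, and its width requirement has only one explicit factor of $d$. Their argument follows the two layers separately through coupled bounds, and splits each discrete step into five terms. It takes seven lemmas and nine claims, together with an imported matrix concentration inequality.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the jointly-trained theorem of \citep{nwh} (their Theorem 2.2, stated formally as Theorems 6.1 and 6.2)\footnote{All statements about \citep{nwh} refer to its arXiv version.} from three short lemmas. The only tail bound used is Markov's inequality. The assumptions and rates are unchanged, and the conditions on the width and the step size are weaker.
\item With one further lemma, the same proof gives their weakly-trained theorem, in which the decoder is frozen. The sufficient width drops from order $n^5d^4\lambda_n/(\lambda_0^4\delta^3)$ to order $nd\lambda_n^3/(\lambda_0^4\delta)$.
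\end{enumerate}

\paragraph{Techniques.} We treat both layers as one parameter and show that the Jacobian is almost constant on one Frobenius ball. The proof has three ingredients, of which the first two are known.
\begin{enumerate}[label=(\roman*)]
\item The decoder alone makes the initial NTK positive definite. This idea is from \citep{nwh}, and it also drives the proof of Q.~Nguyen~\citep{qnguyen}.
\item If the Jacobian is almost constant, then the length of the trajectory is paid for by the decrease of the residual. This potential argument is due to Oymak and Soltanolkotabi~\citep{os-path,os-moderate}, and we include its proof.
\item A neuron that flips uses up the square of its initial pre-activation from the squared radius of the ball. This cost is independent of the neuron's decoder weights, which determine the effect of the flip. We put effect minus cost into one exponent, and the union bound over all sets of flipped neurons becomes a product of independent scalars (Lemma~\ref{lmFlip}). We never count the flips.
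\end{enumerate}
To our knowledge, the exponential moment in (iii) is new in this setting. It is what extends the Jacobian method of \citep{os-moderate} to $d$ outputs at the stated width.

\section{Overview of main results}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_F$ for the Frobenius norm. Matrices and pairs of matrices carry the Frobenius inner product, so $\norm{(W,A)}_F^2=\norm{W}_F^2+\norm{A}_F^2$. Norms and adjoints of linear maps between such spaces refer to this inner product. The ReLU $\phi(z)=\max(z,0)$ acts entrywise, and $\delta\in(0,1)$ is arbitrary.

\subsection{Two-layer autoencoders}

Fix data $X=[x_1,\dots,x_n]\in\R^{d\times n}$. For $\theta=(W,A)$ with $W,A\in\R^{d\times m}$, the reconstruction, the residual and the loss are
\[
U(\theta)=\frac{1}{\sqrt{md}}A\phi(W^\top X),\qquad E(\theta)=X-U(\theta),\qquad L(\theta)=\frac12\norm{E(\theta)}_F^2 .
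\]
Training starts at $\theta_0=(W_0,A_0)$. The columns $w_r\sim\mathcal N(0,I)$ of $W_0$ and $a_r\sim\mathrm{Unif}(\{-1,1\}^d)$ of $A_0$ are all independent. The symbols $w_r,a_r$ always mean these \emph{initial} columns. We make the two assumptions of \citep{nwh}.

\begin{Assumption}\label{astNorm}
Each $x_i$ is a unit vector.
\end{Assumption}

\begin{Assumption}\label{astEigen}
For $w\sim\mathcal N(0,I)$, let $\Xt$ have columns $\mathbf 1[w^\top x_i\ge0]\,x_i$. Put $G^\infty=\E[\Xt^\top\Xt]$ and $H^\infty=\E[\phi(X^\top w)\phi(w^\top X)]$. Then $\lambda_0\triangleq\min\{\lambda_{\min}(G^\infty),\lambda_{\min}(H^\infty)\}$ is positive.
\end{Assumption}

Let $\lambda_n=\norm{X}^2$. The diagonal entries of $H^\infty$ equal $1/2$, and the $d\times d$ matrix $XX^\top$ has trace $n$. Hence
\begin{equation}\label{eqBasic}
\lambda_0\le\tfrac12,\qquad 1\le\lambda_n\le n\le d\lambda_n .
\end{equation}

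\subsection{Learning dynamics}

In the \emph{jointly-trained} regime both $W$ and $A$ follow the negative gradient of $L$. In the \emph{weakly-trained} regime only $W$ does, and $A$ stays at $A_0$.

\begin{Theorem}[Informal version of Theorems \ref{thmFlow}, \ref{thmDescent} and \ref{thmWeak}]
There is an absolute constant $C$ with the following property. If $m\ge C\frac{nd\lambda_n^3}{\lambda_0^4\delta}$, then in either regime, with probability at least $1-\delta$, gradient flow and gradient descent converge to a global minimizer and the loss decays at a linear rate.
\end{Theorem}

\paragraph{Comparisons with existing work.} Table~\ref{tblResults} lists the closest results. The proof in \citep{os-moderate} is for one output and a frozen second layer. In that case the effect of a set of flips is bounded by its cardinality. With $d$ outputs one needs the spectral norm of a submatrix of $A_0$ selected by training (see Remark~\ref{rmkCount}).

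The simplest related proof that we know is that of Q.~Nguyen~\citep{qnguyen}, which avoids flips by letting the last layer dominate. It does not give the present theorem. It requires $\sigma_{\min}^2(\phi(W_0^\top X))\ge16\norm{X}_F^2\norm{A_0}^2$, and here the left side is at most about $m/2$ while the right side is at least $16nm$. Polaczyk and Cyranka~\citep{pc} and Razborov~\citep{razborov} also train both layers, but their width bounds are for random data. The former has no explicit step size, and the latter has one output.

Our argument also fills a gap in \citep{nwh}. The proof of their Theorem 6.2 absorbs a flip term by using $8\eta\lambda_n/d\le\eta\lambda_0/(8d)$, which \eqref{eqBasic} rules out. We rely on no result of that paper.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Reference & Outputs & Sufficient width, up to a constant\\
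\hline\hline
Jointly-trained & \citep{nwh} & $d$ & $nd\lambda_n^3/(\lambda_0^4\delta^2)$\\
 & This work & $d$ & $nd\lambda_n^3/(\lambda_0^4\delta)$\\
\hline
Weakly-trained & \citep{os-moderate} & $1$ & $n\lambda_n^3/\lambda_0^4$\\
 & \citep{nwh} & $d$ & $n^5d^4\lambda_n/(\lambda_0^4\delta^3)$\\
 & This work & $d$ & $nd\lambda_n^3/(\lambda_0^4\delta)$\\
\hline
\end{tabular}
\caption{\small Widths for linear convergence of gradient descent. The row for \citep{os-moderate} omits the dependence on the failure probability.}
\label{tblResults}
\end{table}

\section{The Jacobian and the Neural Tangent Kernel}

Let $D_i(W)=\mathrm{diag}(\phi'(W^\top x_i))$. Each occurrence of $\phi'(0)$ may take any value in $[0,1]$, and our statements hold for all such choices. Almost surely no choice arises at $W_0$. The Jacobian $J(\theta)$ sends a direction $(V,B)$ to the $d\times n$ matrix with columns
\begin{equation}\label{eqJacobian}
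\bigl[J(\theta)(V,B)\bigr]_i=\frac{1}{\sqrt{md}}\Bigl(AD_i(W)V^\top x_i+B\phi(W^\top x_i)\Bigr).
\end{equation}
We call the two summands the encoder block and the decoder block. The gradient is $\nabla L=-J^\top E$, and the NTK is $JJ^\top$. At initialization, the decoder block contributes the map $Y\mapsto YH/d$ to the NTK, where
\[
H=\frac1m\sum_{r=1}^m\phi(X^\top w_r)\phi(w_r^\top X),\qquad \E[H]=H^\infty .
\]

Along any absolutely continuous curve $\theta(t)$, the reconstruction is absolutely continuous and
\begin{equation}\label{eqChain}
\frac{\df}{\df t}U(\theta(t))=J(\theta(t))\,\dot\theta(t)\qquad\text{for almost every }t .
\end{equation}
Indeed, let $z(t)$ be an entry of $W(t)^\top X$. At a zero of $z$, both $\phi(z)$ and $\phi(z)-z$ attain their minimum, so their derivatives vanish if they exist. Thus $\frac{\df}{\df t}\phi(z)=\phi'(z)\dot z$ almost everywhere, whatever the value of $\phi'(0)$.

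\section{Jointly-trained Autoencoders}

From now on we assume
\begin{equation}\label{eqWidth}
m\ge C\,\frac{nd\lambda_n^3}{\lambda_0^4\delta},
\end{equation}
where $C\ge10^{14}$. We have not optimized this constant. Set
\begin{equation}\label{eqParams}
\alpha=\frac34\sqrt{\frac{\lambda_0}{d}},\qquad \eps=\frac{\lambda_0}{10^4\lambda_n},\qquad R=\sqrt{\eps^3m},\qquad\text{so that}\qquad \eps m\ge R^2\ge\frac{100\,nd}{\lambda_0\delta}.
\end{equation}
Let $\mathcal B$ be the ball $\{\theta:\norm{\theta-\theta_0}_F\le R\}$.

\subsection{Gradient flow}

A gradient flow is a locally absolutely continuous curve that starts at $\theta_0$ and satisfies $\dot\theta=J(\theta)^\top E(\theta)$ almost everywhere.\footnote{The admissible right-hand sides form a nonempty compact convex set that is upper semicontinuous in $\theta$. So flows exist and can be continued as long as they stay bounded \citep[\S7]{filippov}; see also \citep{pc}. Theorem~\ref{thmFlow} holds for all of them, including any that use a fixed convention for $\phi'(0)$.} We write $U(t)$ and $E(t)$ for $U(\theta(t))$ and $E(\theta(t))$.

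\begin{Theorem}[Gradient flow, jointly-trained regime]\label{thmFlow}
Under Assumptions \ref{astNorm} and \ref{astEigen} and condition \eqref{eqWidth}, with probability at least $1-\delta$, every gradient flow converges to a zero of $L$ and satisfies
\[
\norm{X-U(t)}_F^2\le\exp\Bigl(-\frac{\lambda_0t}{d}\Bigr)\norm{X-U(0)}_F^2\qquad\text{for all }t\ge0 .
\]
\end{Theorem}

We need three lemmas, none of which refers to the trajectory. The first consists of two routine moment computations, of the kind found in \citep{du,nwh}.

\begin{Lemma}\label{lmInit}
With probability at least $1-\delta/2$, we have $\norm{E(\theta_0)}_F<\alpha R/2$ and $\frac34\lambda_0I\preceq H\preceq nI$.
\end{Lemma}

\begin{proof}
The $a_r$ are independent and centered, with $\norm{a_r}^2=d$, and $\E[\phi(w_r^\top x_i)^2]=1/2$. So $\E\norm{E(\theta_0)}_F^2=3n/2$. Since $(\alpha R/2)^2\ge14n/\delta$, Markov's inequality shows that the first claim fails with probability at most $\delta/4$.

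By Cauchy--Schwarz, each entry of $H$ has variance at most $\E[\phi(w_1^\top x_1)^4]/m=3/(2m)$. Therefore
\[
\Prob\Bigl[\norm{H-H^\infty}_F>\frac{\lambda_0}{4}\Bigr]\le\frac{24n^2}{m\lambda_0^2}\le\frac{24nd\lambda_n}{m\lambda_0^2}\le\frac\delta4 .
\]
The second claim follows, because $H^\infty\succeq\lambda_0I$ and $H^\infty$ has trace $n/2$.
\end{proof}

The next lemma is the main step. For $S\subseteq[m]$, let $A_S$ be $A_0$ with the columns outside $S$ set to zero.

\begin{Lemma}\label{lmFlip}
With probability at least $1-\delta/4$, for all $i\in[n]$ and all $S\subseteq[m]$,
\[
\sum_{r\in S}(w_r^\top x_i)^2\le R^2\qquad\Longrightarrow\qquad\norm{A_S}\le7\sqrt{\eps m}.
\]
\end{Lemma}

\begin{proof}
Let $N$ be a $1/2$-net of the unit sphere of $\R^d$ with $|N|\le5^d$ (Fact~\ref{factNet}). For fixed $i\in[n]$ and $u\in N$, consider the independent variables
\[
Z_r=\exp\Bigl(\frac{(a_r^\top u)^2}{4}-\frac{(w_r^\top x_i)^2}{\eps^2}\Bigr),\qquad r\in[m].
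\]
As $a_r$ and $w_r$ are independent, Fact~\ref{factMoment} gives $\E[Z_r]\le\sqrt2\,(1+2/\eps^2)^{-1/2}\le\eps$. Hence $\E\prod_r(1+Z_r)\le e^{\eps m}$. By Markov's inequality and a union bound, $\prod_r(1+Z_r)\le e^{2\eps m}$ for all $i$ and $u$, except with probability
\[
n5^de^{-\eps m}\le e^{3nd-200nd/\delta}\le\delta/4 .
\]
On this event, every set $S$ satisfies $\prod_{r\in S}Z_r\le\prod_r(1+Z_r)\le e^{2\eps m}$. If $S$ and $i$ meet the hypothesis, taking logarithms gives
\[
\tfrac14\norm{A_S^\top u}^2\le2\eps m+R^2/\eps^2=3\eps m\qquad\text{for all }u\in N.
\]
By Fact~\ref{factNet}, $\norm{A_S}\le2\sqrt{12\eps m}\le7\sqrt{\eps m}$.
\end{proof}

For the rest of this section we work on the events of Lemmas \ref{lmInit} and \ref{lmFlip}. Everything that follows is deterministic.

\begin{Lemma}\label{lmJacobian}
For all $\theta\in\mathcal B$ and $Y\in\R^{d\times n}$,
\[
\textup{(a)}\ \ \norm{J(\theta)-J(\theta_0)}\le\frac\alpha8,\qquad
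\textup{(b)}\ \ \norm{J(\theta)^\top Y}_F\ge\alpha\norm{Y}_F,\qquad
\textup{(c)}\ \ \norm{J(\theta)}\le2\sqrt{\lambda_n}.
\]
\end{Lemma}

\begin{proof}
(a) Let $\Delta_i=D_i(W)-D_i(W_0)$, and let $S_i$ be the support of its diagonal. For $r\in S_i$, the $r$-th entries of $W^\top x_i$ and $W_0^\top x_i$ are neither both positive nor both negative, so they differ by at least $|w_r^\top x_i|$. Thus
\[
\sum_{r\in S_i}(w_r^\top x_i)^2\le\norm{(W-W_0)^\top x_i}^2\le R^2 .
\]
Since $\norm{\Delta_i}\le1$, Lemma~\ref{lmFlip} gives $\norm{A_0\Delta_i}\le\norm{A_{S_i}}\le7\sqrt{\eps m}$.

Now let $\norm{(V,B)}_F\le1$. By \eqref{eqJacobian}, column $i$ of $\sqrt{md}\,(J(\theta)-J(\theta_0))(V,B)$ is
\[
A_0\Delta_iV^\top x_i+(A-A_0)D_i(W)V^\top x_i+B\bigl(\phi(W^\top x_i)-\phi(W_0^\top x_i)\bigr).
\]
We have $\norm{V^\top X}_F\le\sqrt{\lambda_n}$ and, as $\phi$ is $1$-Lipschitz, $\norm{\phi(W^\top X)-\phi(W_0^\top X)}_F\le R\sqrt{\lambda_n}$. So the three terms form matrices of Frobenius norm at most $7\sqrt{\eps m\lambda_n}$, $R\sqrt{\lambda_n}$ and $R\sqrt{\lambda_n}$. Using $R\le\sqrt{\eps m}$,
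\[
\norm{J(\theta)-J(\theta_0)}\le9\sqrt{\eps\lambda_n/d}=0.09\sqrt{\lambda_0/d}\le\alpha/8 .
\]

(b) The decoder block alone gives $\norm{J(\theta_0)^\top Y}_F^2\ge\mathrm{tr}(YHY^\top)/d\ge\frac43\alpha^2\norm{Y}_F^2$. Now use (a) and $\sqrt{4/3}\ge9/8$.

(c) The encoder block of $J(\theta_0)$ has norm at most $\sqrt{\lambda_n}$, because $\norm{A_0}\le\norm{A_0}_F=\sqrt{md}$. The decoder block has norm $\sqrt{\norm{H}/d}\le\sqrt{n/d}\le\sqrt{\lambda_n}$. By (a), $\norm{J(\theta)}\le\sqrt{2\lambda_n}+\alpha/8\le2\sqrt{\lambda_n}$.
\end{proof}

\begin{Remark}\label{rmkCount}
\normalfont The first display in the proof of (a) is the usual starting point for counting flips \citep{als,os-moderate}, which here would give $|S_i|=O(\eps m)$. A union bound over all sets of that size gives only $\norm{A_{S_i}}^2=O(\eps m\log(1/\eps))$, and the logarithm would enter the width. Lemma~\ref{lmFlip} replaces both steps and has no such loss.
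\end{Remark}

\begin{proof}[Proof of Theorem \ref{thmFlow}]
By \eqref{eqChain}, $\frac{\df}{\df t}\norm{E}_F^2=-2\norm{\dot\theta}_F^2$ almost everywhere. In particular, the flow stops if $E$ reaches $0$. While $E\ne0$ and $\theta\in\mathcal B$, Lemma~\ref{lmJacobian}(b) gives $\norm{\dot\theta}_F\ge\alpha\norm{E}_F$, so
\[
\frac{\df}{\df t}\norm{E}_F=-\frac{\norm{\dot\theta}_F^2}{\norm{E}_F}\le-\alpha\norm{\dot\theta}_F\le-\alpha^2\norm{E}_F .
\]
By the first inequality, the path has length at most $\norm{E(0)}_F/\alpha<R/2$ up to its first exit from $\mathcal B$. So it never exits, and it converges. By the second, $\norm{E(t)}_F^2\le e^{-2\alpha^2t}\norm{E(0)}_F^2$, and $2\alpha^2\ge\lambda_0/d$.
\end{proof}

\subsection{Gradient descent}

Now let $\theta(0)=\theta_0$ and $\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k))$.

\begin{Theorem}[Gradient descent, jointly-trained regime]\label{thmDescent}
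Under Assumptions \ref{astNorm} and \ref{astEigen} and condition \eqref{eqWidth}, the following holds with probability at least $1-\delta$. For every step size $0<\eta\le1/(8\lambda_n)$, the iterates converge to a zero of $L$ and satisfy
\[
\norm{X-U(k)}_F^2\le\Bigl(1-\frac{\eta\lambda_0}{2d}\Bigr)^k\norm{X-U(0)}_F^2\qquad\text{for all }k\ge0 .
\]
\end{Theorem}

By \eqref{eqBasic}, this covers $\eta=c\lambda_0/(n\lambda_n)$ for every $0<c\le1/4$. The choice in \citep{nwh} is $c=1/64$.

\begin{proof}
We show by induction on $k$ that
\begin{equation}\label{eqPotential}
\sum_{j<k}\norm{\theta(j+1)-\theta(j)}_F+\frac2\alpha\norm{E(k)}_F<R .
\end{equation}
For $k=0$ this is Lemma~\ref{lmInit}. Suppose it holds for $k$, so that $\theta(k)\in\mathcal B$. Write $E=E(k)$ and $g=J(\theta(k))^\top E$, so the next step is $\eta g$. Lemma~\ref{lmJacobian}(b),(c) and $\alpha\le1$ give
\begin{equation}\label{eqStep}
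\norm{g}_F\ge\alpha\norm{E}_F,\qquad \eta\norm{g}_F\le\frac14\norm{E}_F\le\frac2\alpha\norm{E}_F .
\end{equation}
By \eqref{eqPotential} and the second bound, the whole segment from $\theta(k)$ to $\theta(k+1)$ lies in $\mathcal B$.

Let $\bar J$ be the average of $J$ over this segment. By \eqref{eqChain}, $E(k+1)=E-\eta\bar Jg$. By Lemma~\ref{lmJacobian}(a),(c), we have $\norm{\bar J-J(\theta(k))}\le\alpha/4$ and $\norm{\bar J}\le2\sqrt{\lambda_n}$. Hence
\[
\langle E,\bar Jg\rangle\ge\norm{g}_F^2-\frac\alpha4\norm{E}_F\norm{g}_F\ge\frac34\norm{g}_F^2,
\]
and therefore
\begin{equation}\label{eqDescent}
\norm{E(k+1)}_F^2\le\norm{E}_F^2-\frac32\eta\norm{g}_F^2+4\lambda_n\eta^2\norm{g}_F^2\le\norm{E}_F^2-\eta\norm{g}_F^2 .
\end{equation}
By \eqref{eqStep}, the right side is at most $\norm{E}_F^2-\alpha\eta\norm{g}_F\norm{E}_F\le(\norm{E}_F-\frac\alpha2\eta\norm{g}_F)^2$, and the last bracket is nonnegative. So $\eta\norm{g}_F+\frac2\alpha\norm{E(k+1)}_F\le\frac2\alpha\norm{E}_F$, which gives \eqref{eqPotential} for $k+1$.

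Thus \eqref{eqStep} and \eqref{eqDescent} hold at every step. They yield $\norm{E(k+1)}_F^2\le(1-\eta\alpha^2)\norm{E(k)}_F^2$, and $\alpha^2\ge\lambda_0/(2d)$. By \eqref{eqPotential} the path has finite length, so the iterates converge, and $L$ vanishes at the limit.
\end{proof}

\section{Weakly-trained Autoencoders}

The proof of the main theorem is complete. This section records what the same argument gives when the decoder is frozen.

\begin{Theorem}[Weakly-trained regime]\label{thmWeak}
If the absolute constant $C$ in \eqref{eqWidth} is large enough, then Theorems \ref{thmFlow} and \ref{thmDescent} also hold when only $W$ is trained.
\end{Theorem}

By \eqref{eqBasic}, this contains Theorems 5.1 and 5.2 of \citep{nwh}, where the step size is $\lambda_0/(4nd\lambda_n)$. The only new ingredient is a lower bound for the encoder block, which we denote by $J_W(\theta)$.

\begin{Lemma}\label{lmEncoder}
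If $C$ is large enough, then with probability at least $1-\delta/4$, we have $\norm{J_W(\theta_0)^\top Y}_F^2\ge\frac43\alpha^2\norm{Y}_F^2$ for all $Y\in\R^{d\times n}$.
\end{Lemma}

\begin{proof}
Let $G=d\,J_W(\theta_0)J_W(\theta_0)^\top$, and let $\Xt_r$ be the matrix $\Xt$ for $w=w_r$. For $\norm{Y}_F=1$,
\[
\langle Y,GY\rangle=\frac1m\sum_{r=1}^m\xi_r,\qquad \xi_r=\norm{\Xt_rY^\top a_r}^2\le\lambda_n\norm{Y^\top a_r}^2,\qquad \E[\xi_r]=\mathrm{tr}(YG^\infty Y^\top)\ge\lambda_0 .
\]
The quantity $\norm{Y^\top a_r}^2$ is a convex combination of terms $(a_r^\top u)^2$, where $u$ runs over the normalized nonzero columns of $Y$. By Jensen's inequality and Fact~\ref{factMoment}, $\E[e^{\xi_r/(4\lambda_n)}]\le\sqrt2$.

Apply Fact~\ref{factBernstein} with $K=4\lambda_n$ and $t=\lambda_0/8$ at each point of a $1/4$-net of the unit sphere of $\R^{d\times n}$. By Fact~\ref{factNet}, $\norm{G-\E[G]}\le\lambda_0/4$ except with probability $2\cdot9^{nd}\exp(-cm\lambda_0^2/(32\lambda_n)^2)$. This is at most $\delta/4$ for large $C$, since $m\lambda_0^2/\lambda_n^2\ge Cnd/\delta$. On that event, $\lambda_{\min}(G)\ge\frac34\lambda_0=\frac43\alpha^2d$.
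\end{proof}

\begin{proof}[Proof of Theorem \ref{thmWeak}]
The events of Lemmas \ref{lmInit}, \ref{lmFlip} and \ref{lmEncoder} hold together with probability at least $1-\delta$. Since $J_W$ is the restriction of $J$ to directions $(V,0)$, it inherits parts (a) and (c) of Lemma~\ref{lmJacobian}. Part (b) for $J_W$ follows from (a) and Lemma~\ref{lmEncoder}. The proofs of Theorems \ref{thmFlow} and \ref{thmDescent} now apply with $J_W$ in place of $J$.
\end{proof}

\appendix
\section{Useful Facts}

These facts are standard. The last one is used only for the weakly-trained regime.

\begin{Fact}\label{factMoment}
If $z\sim\mathcal N(0,1)$ and $s<1/2$, then $\E[e^{sz^2}]=(1-2s)^{-1/2}$. If $a\sim\mathrm{Unif}(\{-1,1\}^d)$ and $\norm{u}=1$, then $\E[e^{(a^\top u)^2/4}]\le\sqrt2$.
\end{Fact}

\begin{proof}
The first claim is a Gaussian integral. For the second, take $z$ independent of $a$ and use $\cosh y\le e^{y^2/2}$ to get $\E[e^{(a^\top u)^2/4}]=\E[e^{z\,a^\top u/\sqrt2}]\le\E[e^{z^2/4}]=\sqrt2$.
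\end{proof}

\begin{Fact}[Nets; Lemmas 5.2--5.4 of \citep{vershynin}]\label{factNet}
The unit sphere of $\R^p$ has a $\rho$-net $N$ with $|N|\le(1+2/\rho)^p$. If $\rho=1/2$, then $\norm{M}\le2\max_{u\in N}\norm{Mu}$ for every matrix $M$ with $p$ columns. If $\rho=1/4$, then $\norm{M}\le2\max_{u\in N}|u^\top Mu|$ for every symmetric $p\times p$ matrix $M$.
\end{Fact}

\begin{Fact}[Scalar Bernstein inequality; Section 5.2.4 of \citep{vershynin}]\label{factBernstein}
There is an absolute constant $c>0$ with the following property. If $\xi_1,\dots,\xi_m$ are i.i.d.\ with $\E[e^{|\xi_1|/K}]\le2$, and $0\le t\le K$, then
\[
\Prob\Bigl[\Bigl|\frac1m\sum_{r=1}^m\xi_r-\E[\xi_1]\Bigr|>t\Bigr]\le2\exp\Bigl(-\frac{cmt^2}{K^2}\Bigr).
\]
\end{Fact}

\end{document}
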